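\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Robust Covariance Estimation in Nearly Matrix Multiplication Time\\ up to the Computational Breakdown Point}
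\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the covariance of a $d$-dimensional Gaussian when an adversary has replaced an $\eps$-fraction of the samples. The fastest known algorithms need $\eps$ to be below a small unspecified constant, and their running time grows with the condition number of the covariance. We remove both restrictions.

For every $\eps<1/3$, our algorithm takes $N=\tOm(d^2/\eps^2)$ samples and has relative Frobenius error $O(\eps\log(1/\eps)/(1-3\eps))$. For fixed $\eps$, its running time is within polylogarithmic factors of one $d\times N\times d$ matrix product, whatever the condition number. In the statistical query model, neither the threshold $1/3$ nor the factor $1/(1-3\eps)$ can be improved with $d^{4-\Omega(1)}$ samples. The algorithm extends to every $\eps<1$. It then returns at most $\lfloor 1/(1-\eps)\rfloor$ candidates, and its sample exponent matches the statistical query lower bound.
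\end{abstract}

\section{Introduction}

The natural affine invariant measure of error for an estimate $\hS$ of a covariance matrix $\Sigma\succ0$ is
\[
\err(\hS)=\|\Sigma^{-1/2}\hS\Sigma^{-1/2}-I\|_F .
\]
With $N$ independent samples from $\NN(0,\Sigma)$ on $\R^d$, the empirical covariance has error $O(d/\sqrt N)$, which is optimal, and it costs one matrix product. Let $T(N,d)$ bound the time to multiply a $d\times N$ matrix by an $N\times d$ matrix, or an $N\times d$ matrix by a $d\times d$ matrix. Le Gall~\cite{LG12} showed $T(d^2,d)=O(d^{3.26})$, and the recent preprints~\cite{OAI26,Uzn26} give $d^{25/8+o(1)}$.

We would like to keep this running time when the data are corrupted in the following standard sense.

\begin{definition}[$\eps$-Corruption]
Draw $N$ independent samples from a distribution. An adversary who sees all of them replaces at most $\eps N$ by arbitrary points. The resulting points, in any order, form an \emph{$\eps$-corrupted} set.
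\end{definition}

Polynomial time robust estimators were first given in~\cite{DKKLMS16,LRV16}. Cheng, Diakonikolas, Ge and Woodruff~\cite{CDGW19} obtained error $O(\eps\log(1/\eps))$ from $N=\tOm(d^2/\eps^2)$ samples in time $\tO(d^{3.26}\log\kappa)/\poly(\eps)$, where $\kappa$ is the condition number of $\Sigma$. Li and Ye~\cite{LY20} reduced the time to $\tO(T(N,d)\log\kappa)$.

Both algorithms repeatedly replace an upper bound $\Sigma_t\succeq\Sigma$ by one that is at most $\Sigma+O(\sqrt\eps)\Sigma_t$. This makes progress only when $\eps$ is below a small constant $\eps_0$, and it takes about $\log\kappa$ rounds. For large $\eps$, dimension-independent error is available from the sum-of-squares algorithm of Ivkov and Kothari~\cite{IK22}, whose sample size and running time are polynomials of large degree.

\begin{quote}
\emph{How much corruption can be tolerated in the time needed to compute the empirical covariance, and with what error?}
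\end{quote}

\subsection{Our Results}

Our main theorem replaces $\eps_0$ by $1/3$ and has no dependence on $\kappa$.

\begin{theorem}[Robust Covariance Estimation]\label{thm:main}
Let $0<\eps<1/3$ and let $\Sigma\succ0$ be arbitrary. There is an algorithm that, given $\eps$ and an $\eps$-corrupted set of $N=\tOm(d^2/\eps^2)$ samples from $\NN(0,\Sigma)$, runs in time $\tO(T(N,d))$ and with high probability outputs $\hS$ with
\[
\err(\hS)\le C\,\frac{\eps\log(1/\eps)}{1-3\eps}.
\]
Here $C$ is universal. The constants in $\tOm$ and $\tO$ depend only on a lower bound for $1-3\eps$.
\end{theorem}

Larger corruption rates require higher moments. For even $k\ge2$ let
\[
\alpha_k=\frac23\cdot\frac45\cdots\frac{k}{k+1},\qquad k(\eps)=\min\{k\ge2\text{ even}:\alpha_k<1-\eps\}.
\]
Thus $k(\eps)$ equals $2$ on $(0,\frac13)$, $4$ on $[\frac13,\frac7{15})$, and $6$ on $[\frac7{15},\frac12]$. By Wallis' formula, $k(\eps)\sim\pi/(2(1-\eps)^2)$ as $\eps\to1$.

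\begin{theorem}[All Corruption Rates]\label{thm:all}
Fix $\eps\in(0,1)$ and let $k=k(\eps)$. Given an $\eps$-corrupted set of $N=\tOm(d^k)$ samples from $\NN(0,\Sigma)$, where $\Sigma\succ0$, there is an algorithm that runs in time $\tO(T(N,d^{k/2}))$ and outputs at most $\lfloor1/(1-\eps)\rfloor$ matrices. With high probability one of them satisfies $\err(\hS)=O(1)$ and $\hS\succeq\Omega(1)\Sigma$. All hidden constants depend only on $\eps$.
\end{theorem}

For $\eps<1/2$ the output is a single matrix. The list size is optimal, since the input may contain $(1-\eps)N$ samples from each of $\lfloor1/(1-\eps)\rfloor$ very different Gaussians.

The next theorem shows that the threshold, the growth of the error near it, and the exponent $k(\eps)$ are optimal for statistical query (SQ) algorithms. The oracle $\mathrm{VSTAT}(n)$ models access to $n$ samples and is defined in Section~\ref{sec:hard}.

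\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Fix constants $c>0$, $\eps$ and $E$, and suppose that either
\begin{enumerate}
\item[(a)] $\eps=1/3-\eta$ with $0<\eta\le1/28$, $E\le1/(28\eta)$, and $n\le d^{4-c}$; or
\item[(b)] $1/3\le\eps<1$ and $n\le d^{k(\eps)-c}$.
\end{enumerate}
Consider an algorithm with $\mathrm{VSTAT}(n)$ access to $(1-\eps)\NN(0,\Sigma)+\eps B$, for unknown $\Sigma$ and $B$. If with probability $2/3$ it outputs a list of constant size containing a matrix with $\err(\hS)\le E$, then it makes $2^{d^{\Omega(1)}}$ queries.
\end{theorem}

As $\eps\to0$, the factor $\eps\log(1/\eps)$ is matched by the SQ lower bound of~\cite{DKS17}.

We do not improve the bounds on $T(N,d)$ itself. Running time counts operations on real numbers, not bit operations. The constants hidden in the time and sample bounds are very large, and they grow rapidly as $1-\eps$ approaches $\alpha_k$ from above.

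\subsection{Our Approach and Techniques}

Given an upper bound on $\Sigma$, filtering finds an estimate with bounded Frobenius error relative to that bound, for any $\eps$. What it cannot detect is a small number of \emph{thin} directions, in which outliers supply almost all of the variance.

\paragraph{Finding Thin Directions.}
If $z$ is thin, then $\ip{z,X}$ is nearly zero on a $(1-\eps)$-fraction of the data. The polynomial $(1-t^2/3)^2$ equals $1$ at $t=0$ and has Gaussian mean $2/3$. So for $\eps<1/3$ the square of some quadratic has a larger mean on the data than on a standard Gaussian. However, the adversary can give the same property to many irrelevant quadratics, and the excess is too small to filter on.

We therefore use such quadratics to build a \emph{model} of the data, which is a bounded density with respect to the Gaussian. Each one lowers a logistic loss by a constant, so the model is complete after $O(1)$ steps. A function of $O(1)$ polynomials is nearly independent of every direction orthogonal to some subspace $V$ of constant dimension. Hence the model cannot explain a thin direction far from $V$, and we search $V$ exhaustively.

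\paragraph{Removing the Condition Number.}
The outliers may occupy many different scales. We pass through these scales on a subsample of $\tO(d)$ points, deleting one point at a time by rank-one updates, at total cost $\tO(d^3)$. We also maintain a subspace on which the covariance of the subsample is correct up to constants. Each call to the full data set either divides the codimension of this subspace by four, or deletes a constant fraction of the original subsample. So $O(\log d)$ calls suffice.

\subsection{Related and Prior Work}

The closest results are those of~\cite{CDGW19,LY20}. We use the observation of~\cite{CDGW19} that products with the implicit matrix of tensored samples are rectangular matrix products. For $\eps<\eps_0$ we finish with the refinement steps of~\cite{LY20}, so in that range our contribution is only the removal of $\log\kappa$.

Write $\alpha=1-\eps$. The algorithm of~\cite{IK22} uses $d^{\poly(1/\alpha)}$ samples and time, and returns $2^{\poly(1/\alpha)}$ candidates. Diakonikolas, Kane, Lee, Pensia and Pittas~\cite{DKLPP23} return $O(1/\alpha)$ candidates in time $\tO(N^2d^2)$ from $\tO(d^2/\alpha^6)$ samples. They bound only $\|\hS^{-1/2}\Sigma\hS^{-1/2}-I\|_F$, which allows thin directions. Both papers handle an unknown mean and have error $\poly(1/\alpha)$, which we do not claim.

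Several of our tools are borrowed.
\begin{itemize}
\item Filtering is from~\cite{DKKLMS16}, and splitting the data into branches is from~\cite{DKS18,DKLPP23}. Fast filters go back to~\cite{DHL19}; our potential function follows~\cite{DKPP22}.
\item The model is built as in boosting proofs of the dense model theorem~\cite{RTTV08,TTV09}, with the loss of noise-contrastive estimation~\cite{GH10}. Growing a subspace from conditional moments is familiar from multi-index models, e.g.,~\cite{DIKR25}.
\item Polynomials peaked at a point certify anti-concentration in~\cite{KKK19,RY20}. The number $\alpha_k$ is the classical Christoffel function of the Gaussian at zero.
\item Outlier removal by leverage scores appears in~\cite{DV04}.
\item The lower bound uses the hidden-direction method of~\cite{DKS17}. Thin Gaussians were used with it in~\cite{DKS17,DKPPS21}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

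\paragraph{Basic Notation.}
Throughout, $k=k(\eps)$ and
\[
\alpha=1-\eps,\qquad \eta=\alpha-\alpha_k,\qquad \theta=\frac12\Big(\alpha-\frac1{\lfloor1/\alpha\rfloor+1}\Big),\qquad b=\theta^{-3}.
\]
We have $0<\theta\le\alpha/4$. If $\eps<1/3$, then $\eta=1/3-\eps$ and $\theta\ge1/12$. Put
\[
\Lambda=1\ \text{ if }k=2,\qquad \Lambda=32k/\eta\ \text{ if }k>2,\qquad \lambda_0=\eta/(144\Lambda).
\]
A \emph{constant} may depend on $k,\eta,\theta$, whereas $O_\theta(\cdot)$ hides dependence only on a lower bound for $\theta$. High probability means $1-O(1/d)$. We use exact real arithmetic and charge $O(d^3)$ for diagonalizing a symmetric $d\times d$ matrix. For a function $f$, $\E f$ and $\|f\|_p$ refer to the standard Gaussian measure.

Let $G$ be the set of uncorrupted, or \emph{good}, indices. For the analysis we number the samples so that $X_i=\Sigma^{1/2}g_i$ for $i\in G$, where $g_1,\dots,g_N$ are independent standard Gaussians. The algorithm draws its own standard Gaussians $\xi_1,\dots,\xi_N\in\R^d$, and we set $\gamma_i=(g_i,\xi_i)$. We write
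\[
\avg a_i=\frac1N\sum_{i=1}^Na_i,\qquad \avg_Ga_i=\frac1N\sum_{i\in G}a_i .
\]
A \emph{view with covariance $S$} is a list $y_1,\dots,y_N\in\R^d$ such that $y_i=B\gamma_i$ for all $i\in G$, for some matrix $B$ with $BB^\top=S$. The matrix $B$ may depend on the data.

\paragraph{Regularity of the Good Samples.}
An \emph{atom} is a function $\mathbf 1\{\ell\in J\}\min(p^2,1)$ on $\R^{2d}$, where $\ell$ is linear, $J$ is an interval, and $p$ is a polynomial of degree at most $k$. The three lemmas of this section are proved in Appendix~\ref{app}.

\begin{lemma}[Regularity]\label{lem:reg}
Fix integers $k,m\ge1$ and $\nu\in(0,1)$. If $N\ge C(k,m,\nu)\,d^k\log^{k+1}d$, then with high probability:
\begin{enumerate}
\item[(i)] $\avg p(\gamma_i)^2\le(1+\nu)\E p^2\le2\E p^2$ for every polynomial $p$ of degree at most $k$;
\item[(ii)] $|\avg f(\gamma_i)-\E f|\le\nu$ for every $f$ that is a $1$-Lipschitz function of at most $m$ atoms.
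\end{enumerate}
\end{lemma}

We condition on this event. The constants $m$ and $\nu\le\theta^2/4$ are chosen after all others. For a linear form $\ell$ of variance one, (ii) gives
\begin{equation}\label{eq:ball}
\avg\mathbf 1\{|\ell(\gamma_i)|\le t\}\le0.8t+\nu .
\end{equation}
If $\deg p\le k$ and $\E p^2\le1$, then $\E p^4\le9^k$ by Gaussian hypercontractivity. Since $(p^2-R)_+=p^2-R\min(p^2/R,1)$, for $R\ge1$ we get
\begin{equation}\label{eq:tail}
\avg(p(\gamma_i)^2-R)_+\le9^k/R+2R\nu .
\end{equation}

\paragraph{Safe Weights.}
For $w\in[0,1]^N$ let $|w|=\avg w_i$ and $M_y(w)=\avg w_iy_iy_i^\top$. Call $w$ \emph{safe} if
\[
\avg_G(1-w_i)\le\theta\avg(1-w_i).
\]
Safe weights have $\avg_Gw_i\ge\alpha-\theta\ge3\theta$. By~\eqref{eq:ball} with $t=\theta$, every view with covariance $S$ then satisfies
\begin{equation}\label{eq:lower}
M_y(w)\succeq S/b .
\end{equation}
The algorithm starts from $w=\mathbf 1$ and only decreases weights. It uses two one-dimensional operations.

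\begin{lemma}[Trimming]\label{lem:trim}
Given $w$, scores $\tau_i\ge0$ and a level $\lambda>0$, in time $O(N\log N)$ we can find $0\le w'\le w$ with $\avg w_i'\tau_i\le\lambda$. If $\avg_G\tau_i\le\vartheta\lambda$, then $\avg_G(w_i-w_i')\le\vartheta\avg(w_i-w_i')$.
\end{lemma}

\begin{lemma}[Locating]\label{lem:locate}
Given $w$, $\rho>0$ and $t_1,\dots,t_N\in[-\infty,\infty)$, in time $O_\theta(N\log N)$ we can find at most $1/\theta$ pairs $(w',\hat t)$, where the vectors $w'\le w$ have disjoint supports. Suppose $w$ is safe and $|t_i-t^\star|\le\rho$ for all but $\theta^2N$ good indices. Then one of the pairs has $w'$ safe and $|\hat t-t^\star|\le8\rho/\theta$.
\end{lemma}

\paragraph{Branches.}
When Lemma~\ref{lem:locate} returns several pairs, the whole computation forks into one branch per pair. We abandon a branch as soon as $|w|<\alpha-\theta$. Supports are disjoint and $\alpha-\theta>1/(\lfloor1/\alpha\rfloor+1)$, so at most $\lfloor1/\alpha\rfloor$ branches, running or finished, exist at any time.

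The \emph{right branch} always follows the pair promised by the lemma, and it is never abandoned. \emph{All guarantees below refer to the right branch.} We also abandon any branch that has to invert a singular matrix, or that exceeds the time bound proved for the right branch. Branching therefore costs a constant factor in time.

\paragraph{Fast Products with Polynomial Features.}
Let $\phi(y)\in\R^D$, with $D=O(d^k)$, list the orthonormal Hermite polynomials of degree at most $k$. We identify a polynomial $q$ with its coefficient vector, so that $q(y)=\ip{q,\phi(y)}$.

Both $(q(y_i))_{i\le N}$ and $\sum_ic_i\phi(y_i)$ can be computed in time $O(T(N,d^{k/2}))$. Indeed, let $Y$ have rows $(1,y_i)^{\otimes k/2}$. In the monomial basis, the first is the diagonal of $YQY^\top$ for a coefficient matrix $Q$, and the second is read off $Y^\top\mathrm{diag}(c)Y$. The change of basis has $O(D)$ nonzero entries. In the same way, products with the vectors $y_i\otimes y_i$ take time $O(T(N,d))$.

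\section{Estimating the Covariance}\label{sec:cov}

\subsection{Proof of the Main Theorems}

The algorithm first finds a constant-factor spectral approximation of $\Sigma$, and then converts it to a Frobenius approximation. The conversion is proved in Section~\ref{sec:filter}.

\begin{lemma}[Frobenius Step]\label{lem:frob}
Given safe weights and a view with covariance $S\preceq I$, in time $\tO(T(N,d))$ we can decrease the weights to safe $w$ with $\|M_y(w)/|w|-S\|_F\le C_0=O_\theta(1)$. The failure probability is $O(N^{-2})$.
\end{lemma}

The next lemma treats well-conditioned inputs. Its point is that $K$ does not depend on $\sigma$.

\begin{lemma}[Spectral Step]\label{lem:spec}
There is $K=O_\theta(1/\lambda_0)$, $K\ge1$, such that the following holds for every constant $\sigma>0$. Given safe weights and a view with covariance $\sigma^2I\preceq S\preceq(b+1)I$, in time $\tO(T(N,d^{k/2}))$ we can find $H$ with $S\preceq H\preceq KS$, while keeping the weights safe. The failure probability is $O(N^{-2})$.
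\end{lemma}

\begin{lemma}[Preconditioning]\label{lem:pre}
In the setting of Theorem~\ref{thm:all}, Algorithm~\ref{alg:pre} runs in time $\tO(T(N,d^{k/2}))$. With high probability it returns safe weights and a matrix $H_\star$ with $\Sigma\preceq H_\star\preceq2K\Sigma$.
\end{lemma}

For small $\eps$ we also use the following known result.

\begin{lemma}[Refinement,~\cite{LY20}]\label{lem:ly}
There is a universal $\eps_0\in(0,1/4)$ such that the following holds for $\eps<\eps_0$. Given an $\eps$-corrupted set of $N=\tOm(d^2/\eps^2)$ samples and a matrix $H$, possibly depending on them, with $\Sigma\preceq H\preceq O(1)\Sigma$, one can compute in time $\tO(T(N,d))$ an estimate that with high probability has error $O(\eps\log(1/\eps))$.
\end{lemma}

This is obtained by running the two phases of~\cite[Theorems 4.6 and 4.7]{LY20} on the points $H^{-1/2}X_i$, starting from the upper bound $I$, as in the proof of their Theorem~2. Their hypothesis on the data (Assumption 4.2, verified in their Lemma 4.3) is a rotation invariant property of $g_1,\dots,g_N$. It is therefore unaffected by the choice of $H$.

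\begin{proof}[Proof of Theorem~\ref{thm:all}]
Run Algorithm~\ref{alg:pre} and apply Lemma~\ref{lem:frob} to the view $H_\star^{-1/2}X_i$. Each surviving branch outputs $\hS=M_X(w)/|w|$. On the right branch, $\hS\succeq\Sigma/b$ by~\eqref{eq:lower}, and
\begin{equation}\label{eq:final}
\err(\hS)\le\|\Sigma^{-1/2}H_\star^{1/2}\|_2^2\,\|H_\star^{-1/2}(\hS-\Sigma)H_\star^{-1/2}\|_F\le2KC_0=O_\theta(\Lambda/\eta).
\end{equation}
There are at most $\lfloor1/\alpha\rfloor$ branches, and the time bound follows from Lemmas~\ref{lem:frob} and~\ref{lem:pre}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps_0\le\eps<1/3$, then $k=2$, $\Lambda=1$ and $\theta\ge1/12$. So~\eqref{eq:final} is at most a universal constant times $1/(1-3\eps)$. This suffices, since $\eps\log(1/\eps)$ is bounded below on this range.

If $\eps<\eps_0$, the input is also $1/4$-corrupted. Run Algorithm~\ref{alg:pre} with parameter $1/4$, and pass $H_\star$ to Lemma~\ref{lem:ly}.
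\end{proof}

\subsection{Removing the Condition Number}

Define the constants
\[
K_1=\frac{16K}\theta,\quad c=\frac1{16bK_1},\quad \zeta=\frac{c^2}{32},\quad \sigma^2=\frac{c^2}{16K_1},\quad R_1=\frac{20b^2}{\theta\zeta},\quad \beta=\frac\zeta{R_1}.
\]
Let $n=\lceil Cd\log^2d\rceil$ for a large constant $C$. For a set $\II$ of indices put $M_\II=\frac1n\sum_{i\in\II}X_iX_i^\top$.

\begin{algo}[Preconditioning]\label{alg:pre}
Let $\II\subseteq[N]$ be a uniformly random set of size $n$. Let $U=\{0\}$ and $w=\mathbf 1$. Repeat the following \emph{stage}, in which $r=d-\dim U$.
\begin{enumerate}
\item Let $W=M_\II^{-1/2}$, let $P$ be the orthogonal projector onto $(W^{-1}U)^\perp$, and let
\[
\tau_i=(\|PWX_i\|^2-R_1r)_+ .
\]
While $\frac1n\sum_{i\in\II}\tau_i>\zeta r$, delete from $\II$ one index drawn with probability proportional to $\tau_i$, and update $W$, $P$ and $\tau$. Then keep $W$ and $P$ fixed for the rest of the stage.
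\item Apply Lemma~\ref{lem:spec} to the current weights and the view $y_i=WX_i+\sigma\xi_i$, $i\in[N]$. Let $H$ be its output.
\item While the power method finds $u$ with $u^\top WM_\II Wu>(4/\theta)u^\top Hu$, delete from $\II$ one index drawn with probability proportional to $\ip{u,WX_i}^2$.
\item Let $Q$ project onto the span of the eigenvectors of $H$ with eigenvalue at most $2K\sigma^2$. If $Q=0$, return $H_\star=W^{-1}HW^{-1}$. Otherwise set $U=W\ker Q$.
\end{enumerate}
\end{algo}

In Step 3 the power method is run for $O(\log d)$ iterations on $H^{-1/2}WM_\II WH^{-1/2}$. With probability $1-d^{-3}$ its Rayleigh quotient is at least half the top eigenvalue. We may therefore assume that Step 3 ends with
\begin{equation}\label{eq:step3}
WM_\II W\preceq(8/\theta)H .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
Write $S=W\Sigma W$.

\emph{Few good indices are deleted.} With high probability the initial set $\II$ contains at least $3\theta n$ good indices. The vectors $(\gamma_i)_{i\in\II}$ are independent Gaussians, so with high probability they satisfy Lemma~\ref{lem:reg} with $k=1$ and $n$ in place of $N$.

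Suppose at most $\theta n$ good indices have been deleted so far. Then~\eqref{eq:ball} for the subsample gives $M_\II\succeq\Sigma/b$, so $S\preceq bI$. Hence the call in Step 2 is legitimate, and
\begin{equation}\label{eq:H}
S+\sigma^2I\preceq H\preceq K(S+\sigma^2I).
\end{equation}
In Step 1, $\|PWX\|^2=\sum_{j\le r}\ell_j(X)^2$ for linear forms $\ell_j$ of variance at most $b$. Thus $\tau_i\le\sum_j(\ell_j(X_i)^2-R_1)_+$, and~\eqref{eq:tail} gives
\[
\frac1n\sum_{i\in\II\cap G}\tau_i\le\frac{10b^2r}{R_1}=\frac{\theta\zeta r}2 .
\]
In Step 3, $\frac1n\sum_{i\in\II\cap G}\ip{u,WX_i}^2\le2u^\top Hu$. So in either step, the deleted index is good with conditional probability at most $\theta/2$. There are at most $n$ deletions in total. Stop the process if a subroutine fails or more than $\theta n$ good indices are deleted. By Azuma's inequality, the latter has probability $e^{-\Omega(\theta^2n)}$.

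\emph{The invariant.} We claim that at all times
\begin{equation}\label{eq:inv}
u^\top M_\II u\le K_1u^\top\Sigma u\qquad\text{for all }u\in U.
\end{equation}
Deletions preserve this, so it is enough to check Step 4. For $v\in\ker Q$ we have $K\sigma^2\|v\|^2\le\frac12v^\top Hv$, and so $v^\top Hv\le2Kv^\top Sv$ by~\eqref{eq:H}. Together with~\eqref{eq:step3}, this proves~\eqref{eq:inv} for $u=Wv$. When $Q=0$, it also proves $\Sigma\preceq H_\star\preceq2K\Sigma$.

\emph{The number of stages.} Let $r'$ be the rank of $Q$, which is the next value of $r$. Let $v$ be a unit vector in the range of $Q$, and write $v=u+Pv$. Then $v^\top Sv\le2K\sigma^2$. Also $u\in W^{-1}U$, so~\eqref{eq:inv} at the end of Step 1 gives $\|u\|^2\le K_1u^\top Su$. Therefore
\[
1\le\|u\|+\|Pv\|\le\sqrt{K_1}\big(\sqrt{2K}\sigma+\sqrt b\,\|Pv\|\big)+\|Pv\|\le\tfrac12+2\sqrt{bK_1}\,\|Pv\| .
\]
So $\|Pv\|^2\ge c$. It follows that $r'\le r$ and $\tr(PQ)\ge cr'$.

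Suppose Step 3 deletes at most $\beta n$ indices. Let $\II_0$ be the set before that step, and let $x_i=WX_i$. Since $\frac1n\sum_{\II_0}x_ix_i^\top=I$, we have
\[
\tr(PQ)=\frac1n\sum_{i\in\II_0}\ip{Px_i,Qx_i},\qquad \frac1n\sum_{i\in\II_0}\|Px_i\|^2=r,\qquad\frac1n\sum_{i\in\II_0}\|Qx_i\|^2=r'.
\]
Over the deleted indices, the stopping rule of Step 1 gives $\frac1n\sum\|Px_i\|^2\le(\beta R_1+\zeta)r=c^2r/16$. Over the surviving indices, \eqref{eq:step3} gives $\frac1n\sum\|Qx_i\|^2\le K_1\sigma^2r'=c^2r'/16$. Applying Cauchy--Schwarz to each group,
\[
cr'\le\tr(PQ)\le\frac c2\sqrt{rr'},\qquad\text{so}\qquad r'\le r/4 .
\]
At most $1/\beta$ stages delete more than $\beta n$ indices. Hence there are $O(\log d)$ stages.

\emph{Running time.} If the columns of $A$ are a basis of $U$, then in Step 1
\[
\|PWX_i\|^2=X_i^\top M_\II^{-1}X_i-X_i^\top A(A^\top M_\II A)^{-1}A^\top X_i .
\]
These values take time $O(nd^2)$ to initialize in each stage. After a deletion, the Sherman--Morrison formula updates both inverses and all the values in time $O(nd)$. We form $W$ only at the end of Step 1. After the same initialization cost, an iteration of Step 3 takes time $O(nd\log d)$. The total work on the subsample is thus $\tO(d^3)\le\tO(Nd)$. The remaining work is dominated by the $O(\log d)$ executions of Step 2.
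\end{proof}

\subsection{Implementing the Spectral Step}

The main ingredient is the following proposition, proved in Section~\ref{sec:thin}. It uses all $N$ points, and it neither reads nor changes $w$.

\begin{proposition}[Thin Directions]\label{prop:thin}
Let $\Gamma\ge1$ be a constant. Given a view with covariance $S$ such that $S\succeq I/\Gamma$ and $\|S-I\|_F\le\Gamma$, Algorithm~\ref{alg:thin} runs in time $\tO(T(N,d^{k/2}))$ and returns a subspace $V$ of constant dimension. With probability $1-O(N^{-2})$,
\[
v^\top Sv\ge\lambda_0\dist(v,V)^2\qquad\text{for all }v\in\R^d .
\]
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Apply Lemma~\ref{lem:frob} to $y_i/\sqrt{b+1}$, and let $\widehat S=M_y(w)/|w|$. Then $\|\widehat S-S\|_F\le(b+1)C_0$, and $\widehat S\succeq S/b\succeq(\sigma^2/b)I$ by~\eqref{eq:lower}. The desired conclusion is invariant under linear changes of coordinates, so we replace $y_i$ by $\widehat S^{-1/2}y_i$. In the new coordinates
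\[
M_y(w)\preceq I,\qquad I/\Gamma\preceq S\preceq bI,\qquad\|S-I\|_F\le\Gamma,
\]
where $\Gamma=b(b+1)(1+C_0)/\sigma^2$. Obtain $V$ from Proposition~\ref{prop:thin}. Write $\|v\|_S=(v^\top Sv)^{1/2}$.

Take a $\Gamma^{-1/2}$-net of the unit sphere of $V$, which has constant size. For each $u$ in the net we do the following.
\begin{itemize}
\item Apply Lemma~\ref{lem:locate} with $t_i=\log|\ip{u,y_i}|$ and $\rho=\log(4/\theta^2)$. Its hypothesis holds for $t^\star=\log\|u\|_S$, by~\eqref{eq:ball} and Markov's inequality. Rescaling $e^{\hat t}$ gives a number $s$ with $\|u\|_S\le s\le O_\theta(1)\|u\|_S$.
\item Trim the scores $\ip{u,y_i}^2$ at level $2s^2/\theta$. This keeps $w$ safe, by Lemmas~\ref{lem:reg}(i) and~\ref{lem:trim}.
\end{itemize}

Let $M=M_y(w)\preceq I$ for the final weights. Every net point satisfies $\|u\|_M\le O_\theta(1)\|u\|_S$. Any unit vector $u\in V$ is within distance $\Gamma^{-1/2}\le\|u\|_S$ of a net point. Since $M\preceq I$ and $S\preceq bI$, it follows that $\|u\|_M\le C_1\|u\|_S$ on all of $V$, with $C_1=O_\theta(1)$.

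Now let $v=u+z$ with $u\in V$ and $z\perp V$. Proposition~\ref{prop:thin} gives $\|z\|\le\lambda_0^{-1/2}\|v\|_S$, so
\[
\|v\|_M\le C_1\|u\|_S+\|z\|\le C_1\|v\|_S+(C_1\sqrt b+1)\|z\|\le O_\theta(\lambda_0^{-1/2})\|v\|_S .
\]
By this and~\eqref{eq:lower}, the matrix $H=bM$ has the required properties.
\end{proof}

\section{Finding Thin Directions}\label{sec:thin}

This section proves Proposition~\ref{prop:thin}. We begin with the polynomials that witness a thin direction. Let $h_j$ be the orthonormal Hermite polynomials in one variable, and let $\KK_k(t,a)=\sum_{j\le k}h_j(t)h_j(a)$. Since $h_{2j}(0)^2=\binom{2j}j4^{-j}$ and $h_{2j+1}(0)=0$, induction on even $k$ gives
\begin{equation}\label{eq:kernel}
\KK_k(0,0)=\KK_{k+1}(0,0)=1/\alpha_k .
\end{equation}

\begin{lemma}[Peaked Polynomials]\label{lem:peak}
For every $a\in\R$ there is a polynomial $p_a$ of degree at most $k$ with $\E p_a^2\le\alpha_k$ and
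\[
\min(p_a(t)^2,1)\ge1-\eta/8-\Lambda(t-a)^2\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
For $k=2$, take $p_a(t)=1-c_a(t-a)^2$ with $c_a=(1+a^2)/(3+6a^2+a^4)\le1/3$. Then $\E p_a^2=1-(1+a^2)^2/(3+6a^2+a^4)\le2/3$, and $p_a(t)^2\ge1-(t-a)^2$.

For $k>2$, take $p_a(t)=\KK_k(t,a)/\KK_k(a,a)$, so that $p_a(a)=1$ and $\E p_a^2=1/\KK_k(a,a)$. The identities $h_j'=\sqrt j\,h_{j-1}$ and $ah_j(a)=\sqrt j\,h_{j-1}(a)+\sqrt{j+1}\,h_{j+1}(a)$ give
\[
\frac{d}{da}\KK_k(a,a)=2\sum_{j=1}^k\sqrt j\,h_j(a)h_{j-1}(a)=2a\sum_{j<k,\ j\text{ odd}}h_j(a)^2 .
\]
So $\KK_k(a,a)$ is smallest at $a=0$, and $\E p_a^2\le\alpha_k$.

The first identity and Cauchy--Schwarz give $|p_a^{(j)}(a)|\le k^{j/2}$ for every $j$. With $x=\sqrt k\,|t-a|$, Taylor's formula yields $|p_a(t)-1|\le e^x-1$. Hence $p_a(t)^2\ge1-4x$ for $x\le1$, and the same bound is trivial for $x>1$. Finally, $4x\le\eta/8+32x^2/\eta$.
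\end{proof}

The assumptions on $S$ let us compare the good samples with a standard Gaussian.

\begin{lemma}[Change of Measure]\label{lem:change}
Let $S$ be as in Proposition~\ref{prop:thin}. There is a constant $C_\Gamma$ such that $\E_{y\sim\NN(0,S)}|f(y)|\le C_\Gamma\|f\|_{2\Gamma+1}$ for every $f$.
\end{lemma}

\begin{proof}
Let $a=1/(2\Gamma)$, let $x_1,\dots,x_d$ be the eigenvalues of $S-I$, and let $\varrho$ be the density of $\NN(0,S)$ with respect to $\NN(0,I)$. A Gaussian integral gives
\[
\log\E\varrho^{1+a}=-\frac12\sum_j\big(a\log(1+x_j)+\log(1-ax_j)\big).
\]
Here $1+x_j\ge1/\Gamma$ and $1-ax_j\ge1/2$, and the terms linear in $x_j$ cancel. So each summand is $O_\Gamma(x_j^2)$, and the sum is $O_\Gamma(1)$. Now apply H\"older's inequality.
\end{proof}

\paragraph{Constants.}
We choose the following constants in order.
\begin{itemize}
\item Let $A^2=32\Gamma(1+\Gamma)/\eta$. Let $\JJ$ be a finite partition of $[-A,A]$ into intervals of length at most $\sqrt{\lambda_0}$, and put $\delta=\eta/(18|\JJ|)$.
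\item Choose $L\ge3$ with $C_\Gamma(2/L)^{1/(2\Gamma+1)}\le\eta/32$.
\item Choose $R\ge1$ so that every $q$ with $\deg q\le k$ and $\|q\|_2\le1$ satisfies
\begin{equation}\label{eq:R}
\avg_G(q(y_i)^2-R)_+\le\delta^2,\qquad L\avg(q(\xi_i)^2-R)_+\le\delta .
\end{equation}
This is possible by~\eqref{eq:tail}, since $\E_{\NN(0,S)}q^2$ is bounded by a constant, by Lemma~\ref{lem:change} and hypercontractivity.
\item Put $\mu=\delta/(LR^2)$, $m_0=\lceil2L^2R^2/\delta^2\rceil$ and $\tau=\delta/(3^km_0L)$.
\end{itemize}
Lemma~\ref{lem:reg} is used with $m=m_0+1$, and with $\nu$ small in terms of all these constants.

\paragraph{The Algorithm.}
For $u\in\R^d$ and $J\in\JJ$ let $\chi_{u,J}(y)=\mathbf 1\{\ip{u,y}\in J\}$. A \emph{test} is either the constant $-1$ or a function $\chi_{u,J}\min(q^2,R)$ with $\deg q\le k$ and $\|q\|_2=1$. The algorithm maintains a function $F$, equal to $\mu$ times a sum of tests. Let $\pi=1/(1+e^{-F})$; the function $L\pi$ is the model described in the introduction. The \emph{advantage} of a test $f$ is
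\[
\Delta(f)=\avg(1-\pi(y_i))f(y_i)-L\avg\pi(\xi_i)f(\xi_i).
\]
The following search routine is proved in Section~\ref{sec:filter}.

\begin{lemma}[Searching for a Test]\label{lem:search}
Given $F$ and $\chi=\chi_{u,J}$, in time $\tO(T(N,d^{k/2}))$ we can either find a test $f=\chi\min(q^2,R)$ with $\Delta(f)\ge\delta$, or report that none was found. Except with probability $O(N^{-2})$, the second outcome occurs only if every $q$ with $\deg q\le k$ and $\|q\|_2\le1$ satisfies
\begin{equation}\label{eq:none}
\avg_G\big[(1-\pi)\chi\min(q^2,1)\big](y_i)\le L\avg\big[\pi\chi q^2\big](\xi_i)+4\delta .
\end{equation}
\end{lemma}

\begin{algo}[Finding Thin Directions]\label{alg:thin}
Start with $F=0$ and $V=\{0\}$, and repeat the following.
\begin{enumerate}
\item Check whether $\Delta(-1)\ge\delta$. Also run Lemma~\ref{lem:search} for every $J\in\JJ$ and every $u$ in a $\sqrt{\lambda_0/(1+\Gamma)}$-net of the ball of radius $\sqrt\Gamma$ in $V$.
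\item If no test with advantage at least $\delta$ was found, return $V$.
\item Otherwise take one such test $f$, and replace $F$ by $F+\mu f$. If $f$ involves a polynomial $q$, add to $V$ all eigenvectors of $\E[\nabla q\nabla q^\top]$ with eigenvalue greater than $\tau^2$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
\emph{Termination.} Consider the loss
\[
\mathcal L(F)=\avg\log(1+e^{-F(y_i)})+L\avg\log(1+e^{F(\xi_i)}).
\]
It is nonnegative, and $\mathcal L(0)\le L$. Along a test $f$, its first derivative is $-\Delta(f)$ and its second derivative is at most $LR^2$. Each update therefore lowers it by at least $\delta^2/(2LR^2)$, so there are at most $m_0$ updates.

The matrix $\E[\nabla q\nabla q^\top]$ has trace at most $k$, so $\dim V\le m_0k/\tau^2$ and all nets have constant size. This matrix is the Gram matrix of $d$ polynomials of degree less than $k$, so we can compute and diagonalize it in time $O(d^{k+1})=O(Nd)$. The time bound follows.

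\emph{The model gives little weight to good points.} At termination $\Delta(-1)<\delta$, so $L\avg\pi(\xi_i)\le1+\delta$. Evaluated at $\xi_i$, or at a good $y_i$, the function $\pi$ is an $O(1)$-Lipschitz function of at most $m_0$ atoms of $\gamma_i$. Lemma~\ref{lem:reg}(ii) thus gives
\begin{equation}\label{eq:mass}
L\,\E\pi\le1+2\delta\le2 .
\end{equation}
Since $0\le\pi\le1$, Lemma~\ref{lem:change} and the choice of $L$ give $\E_{\NN(0,S)}\pi\le\eta/32$. By Lemma~\ref{lem:reg}(ii) again,
\begin{equation}\label{eq:goodpi}
\avg_G\pi(y_i)\le\eta/16 .
\end{equation}

\emph{The witness.} Suppose the conclusion fails. After scaling, there are a unit vector $z\perp V$ and a vector $u\in V$ with $(z-u)^\top S(z-u)<\lambda_0$. Since $S\succeq I/\Gamma$, we have $\|u\|\le\sqrt\Gamma$. Move $u$ to the nearest point of the final net. Then
\[
(z-u)^\top S(z-u)\le4\lambda_0 .
\]
For each $J\in\JJ$ pick $a_J\in J$, and let $q_J(y)=p_{a_J}(\ip{z,y})$ and $\chi_J=\chi_{u,J}$. We sum~\eqref{eq:none} over the pairs $(\chi_J,q_J)$ and estimate both sides.

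\emph{The left side.} If $\ip{u,y}\in J$, then $(\ip{z,y}-a_J)^2\le2\ip{z-u,y}^2+2\lambda_0$. So Lemma~\ref{lem:peak} gives, at every point $y$,
\[
(1-\pi)\sum_J\chi_J\min(q_J^2,1)\ge1-\pi-\mathbf 1\{|\ip{u,y}|>A\}-\frac\eta8-2\Lambda\big(\ip{z-u,y}^2+\lambda_0\big).
\]
Apply $\avg_G$. By Lemma~\ref{lem:reg}(i), the indicator contributes at most $2\Gamma(1+\Gamma)/A^2=\eta/16$, and the last term contributes at most $18\Lambda\lambda_0=\eta/8$. With~\eqref{eq:goodpi}, the left side is at least
\[
\alpha-3\eta/8=\alpha_k+5\eta/8 .
\]

\emph{The right side.} Every slab occurring in $F$ is defined by a vector in $V$, so its indicator is constant along $z$. Every polynomial $q$ occurring in $F$ has $\|\partial_zq\|_2\le\tau$, by Step 3. Also $|\partial_z\min(q^2,R)|\le2\sqrt R\,|\partial_zq|$.

Let $\bar\pi$ be the Gaussian average of $\pi$ over the coordinate $\ip{z,y}$. The one-dimensional Gaussian Poincar\'e inequality gives
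\[
\|\pi-\bar\pi\|_2\le\|\partial_z\pi\|_2\le\tfrac14\cdot m_0\mu\cdot2\sqrt R\,\tau\le m_0\tau .
\]
Under the standard Gaussian, $q_J$ is independent of $\bar\pi\chi_J$. Moreover $\E[\bar\pi\chi_J]=\E[\pi\chi_J]$ and $\|q_J^2\|_2\le3^k$. Hence
\[
L\,\E[\pi\chi_Jq_J^2]\le\alpha_kL\,\E[\pi\chi_J]+3^kLm_0\tau=\alpha_kL\,\E[\pi\chi_J]+\delta .
\]
Next, truncate $q_J^2$ at $R$ using~\eqref{eq:R}, and apply Lemma~\ref{lem:reg}(ii). This gives
\[
L\avg[\pi\chi_Jq_J^2](\xi_i)\le L\,\E[\pi\chi_Jq_J^2]+2\delta .
\]
Summing over $J$ and using~\eqref{eq:mass}, the right side is at most
\[
\alpha_k(1+2\delta)+7\delta|\JJ|\le\alpha_k+\eta/2 .
\]
This is smaller than the left side, a contradiction.
\end{proof}

\section{Fast Filtering Subroutines}\label{sec:filter}

It remains to prove Lemmas~\ref{lem:frob} and~\ref{lem:search}. Both reduce a spectral bound to a few one-dimensional steps, through the next lemma.

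\begin{lemma}[Fast Filter]\label{lem:filter}
Let $M(c)=B+\sum_jc_j\psi_j\psi_j^\top$, where $B\succeq0$, $c\ge0$, and both the dimension $D$ and the number of terms are $N^{O(1)}$. Let $\lambda>0$, let $\delta'\in(0,1]$ be a constant, and suppose that initially $\|M(c)\|_2\le N^{O(1)}\lambda$.

A \emph{response} to a unit vector $a$ replaces $c$ by any $c'$ with $0\le c'\le c$ and $a^\top M(c')a\le\lambda$. We can choose $O(\log^3N)$ vectors in turn, each using $O(\log N)$ matrix-vector products with the current $M$, such that for any responses the final matrix has norm at most $(1+\delta')\lambda$ with probability $1-N^{-2}$.
\end{lemma}

\begin{proof}
Let $p=\lceil C\log N\rceil$, with $C$ large in terms of $\delta'$. At each step choose the direction of $x=M^pg$, where $g$ is a fresh standard Gaussian. Let $M'$ be the matrix after the response, and let $\Phi=\tr M^{2p+1}$. Jensen's inequality in an eigenbasis of $M'$, together with $0\preceq M'\preceq M$, gives
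\begin{equation}\label{eq:trace}
\tr M'^{\,2p+1}\le\tr(M^{2p}M')=\Phi-\tr\big(M^{2p}(M-M')\big).
\end{equation}

Suppose $\|M\|_2>(1+\delta')\lambda$. An eigenvalue $t\ge(1+\delta'/2)\lambda$ of $M$ satisfies $t-\lambda\ge\delta't/3$. Every other eigenvalue is at most $(1-\delta'/4)\|M\|_2$. Therefore
\[
x^\top(M-M')x\ge x^\top(M-\lambda I)x\ge\frac{\delta'}3g^\top M^{2p+1}g-e^{-\delta'p/2}\Phi\|g\|^2 .
\]
By the Paley--Zygmund inequality, $g^\top M^{2p+1}g\ge\Phi/2$ with probability at least $1/12$. With probability at least $24/25$, we have $\|g\|^2\le50D$ and $\ip{\psi_j,x}^2\le O(\log N)\|M^p\psi_j\|^2$ for all $j$. When all of these hold, every response satisfies
\[
\frac{\delta'\Phi}7\le\sum_j(c_j-c_j')\ip{\psi_j,x}^2\le O(\log N)\tr\big(M^{2p}(M-M')\big).
\]
By~\eqref{eq:trace}, with probability at least $1/25$ the step multiplies $\Phi$ by at most $1-\Omega(1/\log N)$.

The potential never increases. It starts below $N^{O(p)}\lambda^{2p+1}$, and it exceeds $\lambda^{2p+1}$ as long as $\|M\|_2>\lambda$. So $O(\log^3N)$ successful steps suffice, and a Chernoff bound completes the proof.
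\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frob}]
Set $w_i=0$ whenever $\|y_i\|^2>2Nd$. By Lemma~\ref{lem:reg}(i), no good point is affected. Regard $Z_i=y_iy_i^\top$ as a vector, and let $\bar Z=M_y(w)/|w|$. We apply Lemma~\ref{lem:filter}, with $\lambda=18^2/\theta^5$ and $\delta'=1$, to
\[
\mathcal C(w)=\frac1{2N^2}\sum_{i,j}w_iw_j(Z_i-Z_j)(Z_i-Z_j)^\top=|w|\avg w_i(Z_i-\bar Z)(Z_i-\bar Z)^\top .
\]
By the second expression, a matrix-vector product takes time $O(T(N,d))$.

We respond to a matrix $P$ with $\|P\|_F=1$ as follows. Let $t_i=\ip{P,Z_i}$ and $t^\star=\ip{P,S}$. Under $\NN(0,S)$ the variance of $y^\top Py$ is at most $2$, so $\avg_G(t_i-t^\star)^2\le4$. Lemma~\ref{lem:locate} with $\rho=2/\theta$ then gives $\hat t$ with $|\hat t-t^\star|\le16/\theta^2$. Consequently $\avg_G(t_i-\hat t)^2\le\theta\lambda$. Trim the scores $(t_i-\hat t)^2$ at level $\lambda$. The weights remain safe, and
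\[
\ip{P,\mathcal C(w)P}\le\avg w_i(t_i-\hat t)^2\le\lambda .
\]

At the end $\mathcal C(w)\preceq2\lambda I$. Since $|w|\ge\avg_Gw_i\ge3\theta$, every $P$ with $\|P\|_F=1$ satisfies
\[
3\theta\ip{P,\bar Z-S}^2\le2\avg w_i\ip{P,Z_i-\bar Z}^2+2\avg_G\ip{P,Z_i-S}^2\le2\lambda/\theta+8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We use temporary weights $\omega$. Initially $\omega_i=0$ if $\|y_i\|^2>2(1+\Gamma)Nd$, which excludes no good point, and $\omega_i=1$ otherwise. Let
\[
M(\omega)=\Big(2LI-L\avg[\pi\chi\phi\phi^\top](\xi_i)\Big)+\avg\omega_i[(1-\pi)\chi\phi\phi^\top](y_i).
\]
The first term is positive semidefinite by Lemma~\ref{lem:reg}(i). A matrix-vector product takes time $O(T(N,d^{k/2}))$. Apply Lemma~\ref{lem:filter} with $\lambda=2L+2\delta$ and $\delta'=\delta/\lambda$.

Given a unit vector $q$, form the test $f=\chi\min(q^2,R)$. If $\Delta(f)\ge\delta$, return it. Otherwise trim the scores $(q(y_i)^2-R)_+$ at level $\delta$. This is a valid response, because afterwards
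\[
q^\top M(\omega)q\le2L+\Delta(f)+\avg\omega_i(q(y_i)^2-R)_+\le2L+2\delta .
\]
If no test is returned, we end with $M(\omega)\preceq(2L+3\delta)I$. So every $q$ with $\|q\|_2\le1$ satisfies
\[
\avg\omega_i[(1-\pi)\chi q^2](y_i)\le L\avg[\pi\chi q^2](\xi_i)+3\delta .
\]
By~\eqref{eq:R} and Lemma~\ref{lem:trim}, $\avg_G(1-\omega_i)\le\delta$. On the left, restrict to $G$ and replace $q^2$ by $\min(q^2,1)$. Dropping the weights then costs at most $\delta$, which gives~\eqref{eq:none}.
\end{proof}

\section{Evidence of Optimality}\label{sec:hard}

Given a query $f:\R^d\to[0,1]$ with true mean $p$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$~\cite{FGRVX17}. Let $j=2$ in case (a) of Theorem~\ref{thm:sq}, and $j=k(\eps)-2$ in case (b). In both cases $n\le d^{j+2-c}$.

\begin{lemma}[Moment Matching]\label{lem:match}
There is a distribution $A=\alpha\NN(0,s')+\eps B$ on $\R$, with $0<s'\le1/(2E+2)$, that matches the first $2j+3$ moments of $\NN(0,1)$ and has finite $\chi^2$-divergence from it.
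\end{lemma}

\begin{proof}
Let $Z\sim\NN(0,1)$, and for $s\in(0,1)$ define the functional $\ell(p)=\E p(Z)-\alpha\E p(\sqrt sZ)$. We first show that, for suitable $s$, we have $\ell(q^2)>0$ for all nonzero $q$ of degree at most $j+1$.

In case (a), take $s=6\eta<1/4$. The odd moments of $\ell$ vanish, and the even ones are
\[
m_0=\eps,\qquad m_2=1-\alpha s,\qquad m_4=3(1-\alpha s^2),\qquad m_6=15(1-\alpha s^3).
\]
Since $\alpha s>4\eta$, we have $m_0m_4=(1-3\eta)(1-\alpha s^2)>m_2^2$. Also $m_2m_6>9\ge m_4^2$. So both the even and the odd block of the moment matrix are positive definite.

In case (b), $\alpha\le\alpha_j$ and we take any $s<1/(2E+2)$. By~\eqref{eq:kernel} and Cauchy--Schwarz, $\E p(Z)^2\ge\alpha_jp(0)^2$ whenever $\deg p\le j+1$. Equality holds only for multiples of the even polynomial $\KK_j(\cdot,0)$. Apply this to $p(x)=q(\sqrt{1-s}\,x+\sqrt s\,z)$ and average over a standard Gaussian $z$. This gives $\ell(q^2)\ge0$. Equality would force $q'(\sqrt s\,z)=0$ for almost all $z$, so $q$ would be constant. But $\ell(1)=\eps>0$.

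By Gaussian quadrature~\cite[Chapter 1]{Akh65}, this positivity implies that $\ell$ agrees, up to degree $2j+3$, with a positive measure $B_0$ on $j+2$ points. So $\alpha\NN(0,s)+B_0$ matches $2j+3$ Gaussian moments.

Let $Y$ have this distribution, and let $A$ be the law of $\sqrt{1-t}\,Y+\sqrt t\,Z$ with $Z$ independent of $Y$. The moments still match, and the Gaussian component has variance $s'=s+t(1-s)$. In both cases $s<1/(2E+2)$, so a small $t>0$ gives the required bound on $s'$. Finally, $A$ is a finite mixture of Gaussians of variance at most one, so its $\chi^2$-divergence is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
For a unit vector $v$, let $P_v$ equal $A$ along $v$ and an independent standard Gaussian on $v^\perp$. This is a valid input with $\Sigma_v=I-(1-s')vv^\top$. Let $\varrho_v$ be its density with respect to $\NN(0,I)$. By the Hermite expansion, as in~\cite{DKS17},
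\[
|\E(\varrho_v-1)(\varrho_{v'}-1)|\le O(1)\,|\ip{v,v'}|^{2j+4}.
\]

Fix a query $f$, with mean $p_0$ under $\NN(0,I)$ and mean $p_v$ under $P_v$. Let $\mathcal V$ be the set of $v$ with $p_v-p_0>\sqrt{p_0(1-p_0)/(2n)}$, and suppose it has uniform measure $\upsilon>0$. Apply Cauchy--Schwarz to $f-p_0$ and the average of $\varrho_v-1$ over $\mathcal V$. With the standard bound on spherical caps, this gives for every $t\in(0,1)$
\[
\frac1{2n}\le O(1)\,\E_{v,v'\in\mathcal V}|\ip{v,v'}|^{2j+4}\le O(1)\big(t^{2j+4}+2e^{-dt^2/2}/\upsilon\big).
\]
Choosing $t^{2j+4}=d^{-(j+2)+c/2}$ shows that $\upsilon\le2^{-d^{\Omega(1)}}$. The same holds for negative deviations. For every other $v$,
\[
|p_v-p_0|^2\le\frac{p_v(1-p_v)+|p_v-p_0|}{2n},
\]
so $p_0$ is a legal answer for $P_v$.

Fix the coins of the algorithm and answer each query by its mean under $\NN(0,I)$. Unless there are $2^{d^{\Omega(1)}}$ queries, these answers are legal for a $1-o(1)$ fraction of the vectors $v$, and the output does not depend on $v$.

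If an output $\hS$ has error at most $E$ for $\Sigma_v$, then $\|I-\hS\|_F\le E+1$ and $v^\top\hS v\le(1+E)s'\le1/2$. For a fixed matrix satisfying the first inequality, $\E_v|v^\top(I-\hS)v|\le(E+1)/\sqrt d$. So the second inequality holds for only an $o(1)$ fraction of $v$. The success probability, averaged over $v$, is therefore $o(1)$.
\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(i) Let $\phi$ list the orthonormal Hermite polynomials of degree at most $k$ on $\R^{2d}$. Let $\mathcal E_i$ be the event that every coordinate of $\gamma_i$ is at most $4\sqrt{\log N}$ in absolute value. With high probability all the events $\mathcal E_i$ hold. The independent matrices $\mathbf 1_{\mathcal E_i}\phi(\gamma_i)\phi(\gamma_i)^\top$ have norm $O(d^k\log^kN)$ and expectation at most $I$. By the matrix Chernoff bound, their average is at most $(1+\nu)I$ with high probability.

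(ii) Partition $[0,1]^m$ into a constant number of cubes of diameter at most $\nu/4$. The set on which a tuple of $m$ atoms lies in a given cube is a Boolean combination of $O(m)$ polynomial inequalities of degree at most $k$. The class of all such sets has VC dimension $O_{k,m}(d^k)$. By the Vapnik--Chervonenkis theorem, with high probability all their empirical measures are accurate to within any prescribed constant.

We may shift $f$ so that $|f|\le\sqrt m$. Replacing $f$ by a constant on each cube changes each of the two means by at most $\nu/4$. The claim follows by summing over the cubes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
If $\avg w_i\tau_i\le\lambda$, keep $w$. Otherwise let $w_i'=w_i(1-t\tau_i)_+$, where $t>0$ solves $\avg w_i'\tau_i=\lambda$. This equation is piecewise linear in $t$ and can be solved by sorting. The good weight removed is at most $t\avg_G\tau_i\le t\vartheta\lambda$. The total weight removed is
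\[
\avg w_i\min(1,t\tau_i)\ge t\avg w_i'\tau_i=t\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
For finite $t_j$, call the window $[t_j-2\rho,t_j+2\rho]$ \emph{heavy} if $\avg w_i\mathbf 1\{|t_i-t_j|\le2\rho\}\ge\theta$. By sorting, find the connected components of the union of the heavy windows. There are at most $1/\theta$ of them. A minimal family of heavy windows with the same union covers each point at most twice, so it has at most $2/\theta$ members. Hence every component has length at most $8\rho/\theta$.

If there is exactly one component, return $w$ and the midpoint of that component. Otherwise return one pair per component, consisting of the restriction of $w$ to the indices whose values lie in it, and its midpoint.

Under the hypothesis of the lemma, the interval $[t^\star-\rho,t^\star+\rho]$ carries weight at least $3\theta-\theta^2\ge\theta$. So it contains some $t_j$. The window of $t_j$ contains the whole interval and is therefore heavy. The pair for its component has $|\hat t-t^\star|\le8\rho/\theta$. If the weights were restricted, then we removed total weight at least $\theta$, from another component, and good weight at most $\theta^2$. So the new weights are safe.
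\end{proof}

\end{document}
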